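\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ax}{A}
\numberwithin{equation}{section}

\newcommand{\one}[1]{\mathbf{1}^{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Hom}{Homogeneity}
\newcommand{\DB}{Deviations Balancedness}
\newcommand{\IE}{Inverse Effects}
\newcommand{\RIE}{Restricted Inverse Effects}

\begin{document}

\title[A short proof of the characterization of $\chi^{2}$]{A short proof of the characterization of the $\chi^{2}$ dissimilarity measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 39B22; Secondary 62G10}
\keywords{Chi squared, dissimilarity measure, Jensen's equation}

\begin{abstract}
We give a short, self-contained proof of Bouyssou, Marchant and Pirlot's characterization, up to a positive factor, of the $\chi^{2}$ dissimilarity between a vector of counts and a positive rational reference distribution. The proof reduces their functional equation to Jensen's equation on a finite set.
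\end{abstract}

\maketitle

\section{Introduction}

Suppose individuals are sorted into the categories of $N=\{1,\ldots,n\}$, where $n\geq 2$ is fixed. The outcome is a vector $x=(x_{1},\ldots,x_{n})$ of non-negative integers, whose size is $s(x)=\sum_{i\in N}x_{i}$. For $k\geq 0$, we write $X_{k}$ for the set of such vectors of size $k$. The observed distributions are the elements of $X=\bigcup_{k\geq 1}X_{k}$ (the zero vector is left out so that $x/s(x)$ makes sense). They are to be compared with a reference distribution $\pi$, taken from the set $\Pi$ of vectors of $n$ positive rational numbers with sum 1.

We call $f:X\times\Pi\to[0,\infty)$ a dissimilarity measure if it vanishes exactly at the pairs $(x,\pi)$ with $x/s(x)=\pi$. For each real $\omega$, an example is
$$
\chi^{2}_{\omega}(x,\pi)=s(x)^{\omega-2}\sum_{i\in N}\frac{(x_{i}-s(x)\pi_{i})^{2}}{\pi_{i}}.
$$
Pearson's statistic is $\chi^{2}_{1}$, and $\chi^{2}_{0}$ is its size-free counterpart.

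Kaufman, Mathai and Rathie \cite{KMR} axiomatized $\chi^{2}_{0}$ with a variable number of categories. For fixed $n$, Bouyssou, Marchant and Pirlot \cite{BMP} showed that three conditions determine $\chi^{2}_{0}$, and likewise $\chi^{2}_{1}$, up to a positive factor. Their proof, the only one we know of, rests on seven lemmas. It passes to the rational simplex and solves a functional equation in three unknown functions, generalizing one in \cite{Aczel}, to show that the measure is quadratic along each segment. An induction on the dimension then yields a quadratic polynomial, whose coefficients are finally computed.

We prove the same theorems without any of these steps. We fix the size and begin by subtracting from $f$ the multiple of $\chi^{2}_{\omega}$ that it ought to equal. The difference satisfies Jensen's midpoint equation, and subtracting two instances of that equation is the only computation needed to show that it vanishes.

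The conditions and theorems of \cite{BMP} are recalled in Section~\ref{sec:axioms}, and the independence of the conditions in Section~\ref{sec:indep}. Section~\ref{sec:disc} relates our argument to earlier ones. The proofs, in Section~\ref{sec:proofs}, can be read directly after Section~\ref{sec:axioms}.

\section{Axioms and results}
\label{sec:axioms}

All conditions below come from \cite{BMP}. After stating each of them, we check that $\chi^{2}_{\omega}$ satisfies it. The first one describes what happens when all counts are multiplied by the same number.

\begin{ax}
\emph{\Hom\ of degree $\omega$.} We have $f(\lambda x,\pi)=\lambda^{\omega}f(x,\pi)$ whenever $x\in X$ and $\lambda$ is a positive integer.
\end{ax}

In the definition of $\chi^{2}_{\omega}$, replacing $x$ by $\lambda x$ multiplies the first factor by $\lambda^{\omega-2}$ and the sum by $\lambda^{2}$, so this condition holds.

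Write $\one{i}$ for the $i$th unit vector. If $k\pi\in X$, then the components of $k\pi$ are positive integers, so $k$ is an integer, $k\geq 2$, and $k\pi+\one{i}-\one{j}\in X_{k}$ for all $i,j\in N$. The second condition compares these smallest departures from a perfect fit.

\begin{ax}
\emph{\IE.} Whenever $k\pi,k\pi'\in X$, $i\neq j$ and $l\neq r$,
$$
\frac{f(k\pi+\one{i}-\one{j},\pi)}{f(k\pi'+\one{l}-\one{r},\pi')}
=\frac{1/\pi_{i}+1/\pi_{j}}{1/\pi'_{l}+1/\pi'_{r}}.
$$
\emph{\RIE} is the same requirement for $\pi'=\pi$ only.
\end{ax}

Both versions hold for $\chi^{2}_{\omega}$ because, for $i\neq j$,
\begin{equation}
\label{eq:transfer}
\chi^{2}_{\omega}(k\pi+\one{i}-\one{j},\pi)=k^{\omega-2}\left(\frac{1}{\pi_{i}}+\frac{1}{\pi_{j}}\right).
\end{equation}

The third condition, for which \cite{BMP} credits \cite{DD} as an inspiration, is a parallelogram law centred at $k\pi$.

\begin{ax}
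\emph{\DB.} Whenever the four vectors $x$, $y$, $x+y-k\pi$ and $x-y+k\pi$ belong to $X_{k}$, with $k\geq 1$,
\begin{equation}
\label{eq:DB}
f(x+y-k\pi,\pi)+f(x-y+k\pi,\pi)=2f(x,\pi)+2f(y,\pi).
\end{equation}
\end{ax}

For $\chi^{2}_{\omega}$, this is the identity $(a+b)^{2}+(a-b)^{2}=2a^{2}+2b^{2}$ with $a=x_{i}-k\pi_{i}$ and $b=y_{i}-k\pi_{i}$, multiplied by $k^{\omega-2}/\pi_{i}$ and summed over $i$.

Here are the two theorems of \cite{BMP}. They are stated there for $\omega\in\{0,1\}$, but the value of $\omega$ plays no role. In the first one, the conditions and the conclusion concern a single reference distribution.

\begin{thm}
\label{thm:fixed}
Fix $\pi\in\Pi$ and $\omega\in\RR$. The dissimilarity measures $f(\cdot,\pi)$ that satisfy \Hom\ of degree $\omega$, \DB\ and \RIE\ are exactly the functions $\gamma\chi^{2}_{\omega}(\cdot,\pi)$ with $\gamma>0$. If $n=2$, \RIE\ can be omitted.
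\end{thm}

In the second one, $\pi$ ranges over $\Pi$ and the factor $\gamma$ does not depend on it.

\begin{thm}
\label{thm:variable}
Fix $\omega\in\RR$. The dissimilarity measures on $X\times\Pi$ that satisfy \Hom\ of degree $\omega$, \DB\ and \IE\ are exactly the functions $\gamma\chi^{2}_{\omega}$ with $\gamma>0$.
\end{thm}

\section{Independence of the axioms}
\label{sec:indep}

Each of the following measures satisfies two of the three conditions of Theorem~\ref{thm:variable}. The first two are those of \cite{BMP}, rescaled.

The measure $\chi^{2}_{\omega+1}$ is not homogeneous of degree $\omega$. The measure
$$
s(x)^{\omega-1}\sum_{i\in N}\frac{|x_{i}-s(x)\pi_{i}|}{\pi_{i}}
$$
fails \DB: for $x=y=k\pi+\one{1}-\one{2}$, with $k\pi\in X$ and $k\pi_{2}\geq 2$, the right side of \eqref{eq:DB} is twice the left side. Finally, consider
$$
\chi^{2}_{\omega}(x,\pi)+s(x)^{\omega-2}(x_{1}-s(x)\pi_{1})^{2}.
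$$
Its ratio to $\chi^{2}_{\omega}$ at $k\pi+\one{1}-\one{2}$ is $1+\pi_{1}\pi_{2}/(\pi_{1}+\pi_{2})$. This varies with $\pi$, so \IE\ fails. If $n\geq 3$, the ratio at $k\pi+\one{2}-\one{3}$ is 1, so even \RIE\ fails, for every $\pi$. The same examples therefore serve for Theorem~\ref{thm:fixed}.

\section{Discussion}
\label{sec:disc}

The classical treatment of the parallelogram law is the polarization argument of Jordan and von Neumann \cite{JvN}, which produces a biadditive form. That argument adds vectors freely, whereas \eqref{eq:DB} is only available inside a simplex. To use it here, one would have to extend the function or localize the argument, then prove bilinearity, and then identify the form. Our proof constructs no extension and no form, and it treats distributions with empty categories together with all the others.

Lemma~\ref{lem} is a version, for a finite simplex, of a known principle: a function that is affine along sufficiently many lines is affine. For vector spaces and modules, see Khare and Tikaradze \cite{KT}, who also describe related work of Tao and Ziegler and of Greenfeld and Tao. We use none of these results. Our contribution is the reduction of Theorem~\ref{thm:fixed} to a case of the principle that can be checked in a few lines. The passage from Theorem~\ref{thm:fixed} to Theorem~\ref{thm:variable} is the one in \cite{BMP}.

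The proof also separates the roles of the conditions. \DB\ is needed only for $y$ of the form $k\pi+\one{i}-\one{j}$. Together with \RIE, it makes $f$ proportional to $\chi^{2}_{\omega}$ on each $X_{k}$ containing $k\pi$. \Hom\ serves only to reach the other sizes and to make the factors equal.

\section{Proofs}
\label{sec:proofs}

For $m\geq 1$, call two elements of $X_{m}$ \emph{neighbours} if they can be written as $z+\one{i}$ and $z+\one{j}$ with $z\in X_{m-1}$. Any $x\in X_{m}$ is linked to any $y\in X_{m}$ by a chain of neighbours: as long as $x\neq y$, move one individual from a category where $x$ exceeds $y$ to one where $y$ exceeds $x$. Hence \emph{a function on $X_{m}$ that takes equal values at neighbours is constant}.

\begin{lemma}
\label{lem}
Let $k\geq 2$ and let $h:X_{k}\to\RR$ satisfy
\begin{equation}
\label{eq:jensen}
2h(z+\one{i}+\one{j})=h(z+2\cdot\one{i})+h(z+2\cdot\one{j})
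\end{equation}
for all $z\in X_{k-2}$ and $i,j\in N$. Suppose that $c\in X_{k}$ has positive components and that $h$ vanishes at $c$ and at all the points $c+\one{i}-\one{j}$. Then $h=0$.
\end{lemma}

\begin{proof}
Fix $i,j\in N$ and put $d(w)=h(w+\one{i})-h(w+\one{j})$ for $w\in X_{k-1}$. For $z\in X_{k-2}$ and $l\in N$, subtracting \eqref{eq:jensen} for the pair $(j,l)$ from \eqref{eq:jensen} for the pair $(i,l)$ gives
$$
2d(z+\one{l})=h(z+2\cdot\one{i})-h(z+2\cdot\one{j}).
$$
The right side does not depend on $l$. So $d$ takes equal values at neighbours and is constant. Its value is $d(c-\one{j})=h(c+\one{i}-\one{j})-h(c)=0$.

Since $i$ and $j$ were arbitrary, this says that $h$ takes equal values at neighbours. So $h$ is constant too, and its value is $h(c)=0$.
\end{proof}

In both theorems, the checks made in Section~\ref{sec:axioms} show that $\gamma\chi^{2}_{\omega}$ satisfies the conditions. It remains to prove that no other measure does.

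\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $f$ satisfy the three conditions. We omit the argument $\pi$.

\smallskip
\emph{One size.} Let $k$ be such that $c=k\pi\in X$. By \RIE\ and \eqref{eq:transfer}, the ratio $f/\chi^{2}_{\omega}$ has the same value $\gamma_{k}$ at all the points $c+\one{i}-\one{j}$ with $i\neq j$. The function $h=f-\gamma_{k}\chi^{2}_{\omega}$ on $X_{k}$ vanishes at these points and at $c$. It satisfies \eqref{eq:DB}, because $f$ and $\chi^{2}_{\omega}$ do. Given $z\in X_{k-2}$ and $i,j\in N$, take
$$
x=z+\one{i}+\one{j},\qquad y=c+\one{i}-\one{j}.
$$
Then $x+y-c=z+2\cdot\one{i}$ and $x-y+c=z+2\cdot\one{j}$ belong to $X_{k}$, and $h(y)=0$. So \eqref{eq:DB} becomes \eqref{eq:jensen}, and Lemma~\ref{lem} gives
\begin{equation}
\label{eq:level}
f=\gamma_{k}\chi^{2}_{\omega}\quad\text{on }X_{k}.
\end{equation}

\smallskip
\emph{All sizes.} Put $\gamma=f(\one{1})/\chi^{2}_{\omega}(\one{1})$, which is defined and positive since $\one{1}\neq\pi$. Let $q$ be a common denominator of $\pi_{1},\ldots,\pi_{n}$. Given $x\in X$, take $k=q\,s(x)$, so that $k\pi\in X$. Apply \eqref{eq:level} at $qx$ and at $k\one{1}$. By \Hom, we obtain
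$$
f(x)=\gamma_{k}\chi^{2}_{\omega}(x)\qquad\text{and}\qquad f(\one{1})=\gamma_{k}\chi^{2}_{\omega}(\one{1}).
$$
Thus $\gamma_{k}=\gamma$ and $f(x)=\gamma\chi^{2}_{\omega}(x)$.

\smallskip
\emph{Omitting \RIE\ when $n=2$.} For $c=k\pi\in X$, equation \eqref{eq:DB} with $x=c$ and $y=c+\one{1}-\one{2}$ gives $f(c+\one{2}-\one{1})=f(c+\one{1}-\one{2})$. With two categories, this is all that \RIE\ requires, so that condition follows from \DB.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variable}]
Let $f$ satisfy the three conditions. Theorem~\ref{thm:fixed} provides, for each $\pi\in\Pi$, a number $\gamma(\pi)>0$ with $f(\cdot,\pi)=\gamma(\pi)\chi^{2}_{\omega}(\cdot,\pi)$. Given $\pi,\pi'\in\Pi$, let $k$ be a common denominator of all their components. By \eqref{eq:transfer},
$$
\frac{f(k\pi+\one{1}-\one{2},\pi)}{f(k\pi'+\one{1}-\one{2},\pi')}
=\frac{\gamma(\pi)}{\gamma(\pi')}\cdot\frac{1/\pi_{1}+1/\pi_{2}}{1/\pi'_{1}+1/\pi'_{2}}.
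$$
\IE\ now forces $\gamma(\pi)=\gamma(\pi')$.
\end{proof}

\end{document}
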